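# Optimal Inference for Voter Model Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimation of the interaction matrix $A$ of a discrete-time voter model on $n$ nodes from $m$ independent realizations, each observed until consensus. We show that a linear programming estimator has squared Frobenius error $O(s\log(n)/(m\lambda))$, where $s$ is the number of non-zero elements of $A$ and $\lambda$ is the smallest eigenvalue of the expected Gram matrix of one realization. We also prove a matching minimax lower bound. This improves the bound of Vojnovic and Zhou by removing its dependence on the smallest interaction probability and on a consensus time parameter, and it requires fewer realizations. When initial states are i.i.d. across nodes, we give an error bound that holds for every $A$ with only $O(\log n)$ realizations. The error in column $v$ is then governed by the expected time for two random walks started at $v$ to meet again. Finally, a reweighting step attains the Cramér–Rao bound in every element, at an explicit sample size.

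## 1 Introduction

The voter model is a basic interacting particle system (Holley and Liggett, 1975) and a standard description of how opinions spread in a network. Each individual repeatedly copies the opinion of a randomly chosen neighbor. When opinions are visible but interactions are not, one wants to infer who listens to whom, and how often.

We study this question in discrete time. There are $n\ge2$ nodes, and their states form a Markov chain $X_t\in\{0,1\}^n$ with $X_0\sim\mu$. Given $X_t$, the coordinates of $X_{t+1}$ are independent, with
$$X_{t+1,u}\mid X_t\sim \mathrm{Ber}(a_u^\top X_t),\tag{1.1}$$
where $a_u^\top$ is row $u$ of an irreducible, aperiodic stochastic matrix $A$. The process is absorbed at the consensus time $\tau=\min\{t\ge1:X_t\in\{\mathbf 0,\mathbf 1\}\}$. We observe $m$ independent realizations up to consensus and estimate $A$.

The problem is difficult because a realization has random length and carries less information as it approaches consensus. Its information content is described by
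$$\Gamma=\mathbb E\Big[\sum_{t=0}^{\tau-1}X_tX_t^\top\Big],\qquad \lambda=\lambda_{\min}(\Gamma).$$

Let $s$ be the number of non-zero elements of $A$, and let $\alpha>0$ be a lower bound on them. Let $\pi^*$ be the smallest stationary probability of $A$, and let $\Phi_A$ be the drift parameter defined in (3.3). The main theorem of Vojnovic and Zhou (2022, Theorem 4.2) states that an $\ell_1$-penalized maximum likelihood estimator satisfies, with probability at least $1-5/n$,
$$\|\hat A-A\|_F^2\le C\,\frac{\chi}{\alpha^2}\cdot\frac{s\log n}{m\lambda},\qquad \chi:=\frac{\log(1/\pi^*)}{\Phi_A\lambda}.\tag{1.2}$$
In their notation, $\lambda=\mathbb E^0[\tau]\lambda_{\min}(\mathbb E[X_0X_0^\top])$. The theorem has two conditions on $m$, one of which is
$$m\ge C\,\frac{n^3}{\pi^*\Phi_A^2\lambda^2}.\tag{1.3}$$
Their lower bound on the squared error is of order $\alpha\log(1/\delta)/(m\lambda)$ at confidence $1-\delta$. The two bounds differ by powers of $s$, $1/\alpha$ and $\chi$. We close this gap, and then determine the optimal error for each individual matrix.

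### 1.1 Related work

To our knowledge, (1.2) is the best previous bound that uses entire realizations of an absorbing voter model with a general interaction matrix. Du, Ha and Solé-Pi (2025) study recovery of a directed Erdős–Rényi graph with polynomially growing mean degree $d$ and uniform interaction probabilities. They show that the threshold for realizations run to consensus is $mn\asymp d^2\log n$. Their analysis uses the fast mixing of the random graph. It allows $m=1$, and is not implied by our results.

Sparse estimation has also been studied for cascades (Pouget-Abadie and Horel, 2015) and for Bernoulli autoregressive processes (Pandit et al., 2019). Tu, Frostig and Soltanolkotabi (2024) and Shekhtman et al. (2025) obtain optimal or nearly instance-optimal rates from many trajectories of a fixed length, for linear regression and for smooth parametric models, respectively.

Our methods draw on several known ideas. The estimator is a form of the Dantzig selector (Candès and Tao, 2007) with instrumental variables, as in Gautier and Tsybakov (2011). Isolating one coordinate by a weighted sum of residuals is the idea behind debiasing (Zhang and Zhang, 2014; Javanmard and Montanari, 2014). Deshpande, Javanmard and Mehrabi (2019) make such weights predictable in order to handle dependent data. We generate one family of weights with the polynomially weighted forecaster of Cesa-Bianchi and Lugosi (2006), and a second family from lagged states, a classical source of instruments. Our refinement step is two-stage weighted least squares. Duality with coalescing random walks is standard (Liggett, 1985), and remeeting times appear in Allen et al. (2017).

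### 1.2 Summary of contributions

Let $d$ be an upper bound on the number of non-zero elements in a row of $A$. Let $M$ be the largest expected meeting time of two independent random walks with transition matrix $A$.

Our main result is that, for every $A$ and $\mu$, a linear programming estimator satisfies, with high probability,
$$\max_{u,v}|\hat a_{u,v}-a_{u,v}|^2\le C\frac{\log n}{m\lambda},\qquad \|\hat A-A\|_F^2\le C\frac{s\log n}{m\lambda},$$
provided that $m\lambda\ge Cd^2M\log(n)\log(mn)$. This removes the factor $\chi/\alpha^2$ from (1.2), under a condition weaker than (1.3). A minimax lower bound shows that the Frobenius rate is optimal, including the logarithm when $d\le n^{1-c}$.

For i.i.d. $\mathrm{Ber}(p)$ initial states with $p$ fixed, we show that $m\ge C_p\log n$ realizations give
$$|\hat a_{u,v}-a_{u,v}|^2\le C_p\frac{\log n}{mR_v}\quad\text{for all }u,v,$$
where $R_v$ is the expected remeeting time of two walks started at $v$. There is no further assumption on $A$, and order $\log n$ realizations are necessary. On a vertex-transitive network $R_v=n$, so the Frobenius rate is $s\log(n)/(mn)$.

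We also show that one reweighting step attains the Cramér–Rao bound for each element, within a factor $1+O(\varepsilon)$, on an event of high probability. For i.i.d. initial states and fixed $p,\alpha,\varepsilon$, this again needs only $O(\log n)$ realizations. A finite-sample lower bound matches it up to an absolute constant.

Our estimators differ from the penalized likelihood estimator, about which we make no new claim.

### 1.3 Organization of the paper

Section 2 gives definitions and two concentration inequalities. Section 3 relates the information in a realization to meeting times. Section 4 contains the upper bounds (Theorems 4.1–4.3), the lower bounds (Theorems 4.4 and 4.5), and a comparison with (1.2). The longer proofs are in the appendices.

## 2 Preliminaries

### 2.1 Model formulation

We extend each realization by keeping it constant after consensus. We write $X_t^{(i)}$ and $\tau_i$ for realization $i$, and omit the superscript inside sums $\sum_{i,t}$, which run over $1\le i\le m$ and $t\ge0$. Expectation for a process started at $x$ is denoted by $\mathbb E_x$. Define
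$$\xi_{t,u}=X_{t,u}-a_u^\top X_{t-1},\qquad V_u(x)=a_u^\top x\,(1-a_u^\top x).$$
Given the past, the variables $\xi_{t,u}$, $1\le u\le n$, are independent, with mean zero and variance $V_u(X_{t-1})$.

Let $\mu_p$ be the product $\mathrm{Ber}(p)$ distribution, $0<p<1$, and let $\sigma^2=p(1-p)$. When $\mu=\mu_p$ we set $X_{-1}=p\mathbf 1$. The statement about $\xi_{t,u}$ then holds for $t=0$ too.

### 2.2 Concentration background

Martingales are indexed by pairs $(i,t)$ in lexicographic order, so the past includes all earlier realizations. In the next lemma, only finitely many terms are non-zero, almost surely.

**Lemma 2.1.** *Let $D_j$ be martingale differences, let $h_j\ge0$ be predictable, and fix $x,\rho>0$. Assume either (i) $|D_j|\le\sqrt{h_j}$, or (ii) $|D_j|\le1$, the conditional variance of $D_j$ is at most $h_j$, and $\rho\ge x$. Then, with probability at least $1-2e^{-x}$,*
$$\Big|\sum_jD_j\Big|\le\sqrt{x/\rho}\,\Big(\rho+\sum_jh_j\Big).$$

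We call $F=\sum_{t\ge0}f_t$ *$b$-regular* if the $f_t$ are non-negative and adapted, and $\mathbb E[\sum_{t\ge r}f_t\mid\mathcal F_r]\le b$ for all $r$. The next lemma is a version of Khas'minskii's lemma.

**Lemma 2.2.** *Suppose that, conditionally on the first $i-1$ realizations, $F_i$ is a $b$-regular functional of realization $i$ with mean $\bar F_i$.*

*(a) For $y>0$, $\mathbb P[F_i>y]\le2e^{-y/(2b)}$.*

*(b) If $0<\varepsilon\le1$ and $\sum_i\bar F_i\ge8bx/\varepsilon^2$ almost surely, then $|\sum_i(F_i-\bar F_i)|\le\varepsilon\sum_i\bar F_i$ with probability at least $1-2e^{-x}$.*

### 2.3 Miscellaneous definitions

The letters $C$ and $c$ denote positive absolute constants. For a confidence parameter $\delta\in(0,1)$, let $L=\log(2n/\delta)$. Let $S_u$ be the support of $a_u$, so that $s=\sum_u|S_u|$, and let $d\ge\max_u|S_u|$ be an integer. We write $e_v$ for the standard basis vectors and $\|\theta\|_0$ for the number of non-zero coordinates of $\theta$.

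Differences of probability vectors lie in $\mathcal H=\{\theta\in\mathbb R^n:\mathbf 1^\top\theta=0\}$. For $\theta\in\mathcal H$, define
$$Q(\theta)=\sum_{t\ge0}(\theta^\top X_t)^2,$$
and let $Q_i(\theta)$ be its value in realization $i$. The terms vanish at consensus, so $\mathbb E[Q(\theta)]=\theta^\top\Gamma\theta$. By the Markov property, $Q(\theta)$ is $b$-regular with $b=\max_x\mathbb E_x[Q(\theta)]$. Finally, let
$$\gamma=\min_{\theta\in\mathcal H\setminus\{0\}}\frac{\theta^\top\Gamma\theta}{\|\theta\|_\infty^2}\ \ge\ \lambda .$$

## 3 Meeting times

Let $M_{v,w}$ be the expected meeting time of two independent random walks with transition matrix $A$, started at $v$ and $w$. We set $M_{v,v}=0$. These times are finite because the product chain is irreducible. Define
$$M=\max_{v,w}M_{v,w},\qquad R_v=1+\sum_{w,w'}a_{v,w}a_{v,w'}M_{w,w'}.\tag{3.1}$$

Following the sampled neighbors backwards in time gives $X_{t,v}=X_{0,\phi_t(v)}$, where the ancestor map $\phi_t$ is independent of $X_0$. Two backward paths move as independent walks until they meet, and coincide afterwards. Hence
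$$M_{v,w}=\sum_{t\ge0}\mathbb P[\phi_t(v)\ne\phi_t(w)].\tag{3.2}$$

**Lemma 3.1.** *Let $\theta\in\mathcal H$ and $x\in\{0,1\}^n$.*

*(a) $\mathbb E_x[Q(e_v-e_w)]\le M_{v,w}$. If $\mu=\mu_p$, then $\mathbb E[Q(e_v-e_w)]=2\sigma^2M_{v,w}$.*

*(b) $Q(\theta)\le\frac14\|\theta\|_1^2\max_{v,w}Q(e_v-e_w)$ and $\mathbb E_x[Q(\theta)]\le\frac14\|\theta\|_1^2M$.*

*(c) If $\mu=\mu_p$, then $\mathbb E_x[Q(\theta)]\le\frac{\|\theta\|_0}{4\sigma^2}\,\theta^\top\Gamma\theta$.*

*Proof.* Two nodes can disagree only if their ancestors differ. Under $\mu_p$ they then disagree with probability $2\sigma^2$. So (a) follows from (3.2).

The vector $\theta$ equals $\|\theta\|_1/2$ times a convex combination of vectors $e_v-e_w$. Convexity of $Q$ and (a) give (b).

For (c), write $\theta^\top X_t=\beta^\top X_0$, where $\beta_w=\sum_{v:\phi_t(v)=w}\theta_v$. Then $\beta\in\mathcal H$ and $\|\beta\|_0\le\|\theta\|_0$, so
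$$(\beta^\top x)^2\le\tfrac14\|\beta\|_1^2\le\tfrac14\|\theta\|_0\|\beta\|_2^2.$$
Under $\mu_p$ we have $\mathbb E[(\beta^\top X_0)^2\mid\beta]=\sigma^2\|\beta\|_2^2$. Take expectations and sum over $t$. ∎

By (c), no initial state is much more informative than a random one. The next lemma shows that $R_v$ measures the total randomness generated at node $v$.

**Lemma 3.2.** *Let $\mu=\mu_p$. Then $W_v=\sum_{t\ge0}V_v(X_{t-1})$ is $R_v$-regular and has mean $\sigma^2R_v$. Moreover, $\theta^\top\Gamma\theta\ge\sigma^2\sum_vR_v\theta_v^2$ for all $\theta\in\mathcal H$.*

*Proof.* For binary $x$, $V_v(x)=\frac12\sum_{w,w'}a_{v,w}a_{v,w'}(x_w-x_{w'})^2$. By Lemma 3.1(a), the mean of $W_v$ is $\sigma^2+\sigma^2(R_v-1)$, and $\mathbb E[\sum_{t\ge r}V_v(X_{t-1})\mid\mathcal F_r]\le\frac14+\frac12(R_v-1)\le R_v$. The last claim holds because $\theta^\top X_t$ has conditional variance $\sum_v\theta_v^2V_v(X_{t-1})$. ∎

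Let $\pi$ be the stationary distribution of $A$. Kac's formula for the return time of the product chain to the diagonal gives $\sum_v\pi_v^2R_v=1$; see also Allen et al. (2017). In particular, $R_v=n$ for all $v$ if $A$ is invariant under a transitive group of node permutations.

For the comparison with (1.2), we need the parameter
$$\Phi_A=\min_{x\in\{0,1\}^n\setminus\{\mathbf 0,\mathbf 1\}}\frac{\sum_u\pi_u^2V_u(x)}{\pi^\top x(1-\pi^\top x)}\in(0,1].\tag{3.3}$$

**Lemma 3.3.** *For every $\mu$, $\ \lambda\le\gamma\le M\le6\log(1/\pi^*)/\Phi_A$. Hence $M/\gamma\le6\chi$ and $\chi\ge1/6$.*

*Proof.* Taking $\theta=e_v-e_w$ gives $\gamma\le M$. For the last inequality we use the drift argument of Vojnovic and Zhou. Let $U(x)=\pi^\top x(1-\pi^\top x)$. Given $X_0=x$, the variable $\pi^\top X_1$ has mean $\pi^\top x$ and variance $\sum_u\pi_u^2V_u(x)$. Thus $\mathbb E_x[U(X_1)]\le(1-\Phi_A)U(x)$.

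Outside consensus, $\pi^*/2\le U\le1/4$. So the probability of no consensus at time $t$ is at most $e^{-\Phi_At}/(2\pi^*)$. Lemma 3.1(a) with $p=1/2$ gives
$$M\le2\sum_{t\ge0}\min\Big\{1,\frac{e^{-\Phi_At}}{2\pi^*}\Big\}\le\frac{2\,(2+\log(1/(2\pi^*)))}{\Phi_A}\le\frac{6\log(1/\pi^*)}{\Phi_A},$$
where we used $\pi^*\le1/2$. ∎

## 4 Parameter estimation

We first define the estimators and bound their errors. We then give lower bounds and compare the results with (1.2).

### 4.1 Parameter estimation error upper bounds

An *instrument* is a real array $z=(z_t^{(i)})$ such that $z_t^{(i)}$ depends only on the first $i-1$ realizations and on $X_0^{(i)},\dots,X_t^{(i)}$, and vanishes for $t>\tau_i$. Let $\|z\|^2=\sum_{i,t}z_t^2$. Given a finite family $\mathcal Z$ of instruments, let $\hat a_u$ minimize
$$\mathcal L_u(b)=\max_{z\in\mathcal Z,\ z\ne0}\frac1{\|z\|}\Big|\sum_{i,t}z_t\,(X_{t+1,u}-b^\top X_t)\Big|\tag{4.1}$$
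over probability vectors $b$. This is a linear program. Since $\mathcal L_u(\hat a_u)\le\mathcal L_u(a_u)$, the error $\Delta_u=\hat a_u-a_u$ satisfies
$$\Big|\sum_{i,t}z_t\,\Delta_u^\top X_t\Big|\le2\mathcal L_u(a_u)\|z\|\quad\text{for all }z\in\mathcal Z.\tag{4.2}$$
The residuals in $\mathcal L_u(a_u)$ are the martingale differences $\xi_{t+1,u}$, so Lemma 2.1 controls the right-hand side. It remains to find instruments for which the left-hand side detects an error in a given coordinate.

**General initial state distribution.** Fix a node $v$, and let
$$\mathcal K_v=\{e_v+(d-1)e_w-d\,e_{w'}:\ w,w'\ne v\}.$$
Its convex hull is
$$\Theta_v=\{\theta\in\mathcal H:\ \theta_v=1,\ \|\theta\|_1\le2d\}.$$
Indeed, $\mathcal K_v\subseteq\Theta_v$. Conversely, for $\theta\in\Theta_v$, adding the same mass to the positive and negative parts of $\theta-e_v$ gives $\theta=e_v+(d-1)\beta-d\beta'$, with probability vectors $\beta,\beta'$ that vanish at $v$.

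We choose one direction $\theta_i\in\Theta_v$ per realization. Let $q=\lceil4\log n\rceil$ and $P_0=0$. For $i=1,\dots,m$, let $\theta_i$ be the average of the vectors $k\in\mathcal K_v$ with weights proportional to $\max\{P_{i-1}(k),0\}^{q-1}$, or with equal weights if these all vanish. Then update
$$P_i(k)=P_{i-1}(k)+\sum_{t\ge0}\big(\theta_i^\top X_t^{(i)}\big)\big((\theta_i-k)^\top X_t^{(i)}\big).$$
The instrument $z^v$ has entries $\theta_i^\top X_t^{(i)}$. Computing it takes polynomially many arithmetic operations.

**Lemma 4.1.** *Let $H=\max_{i,w,w'}Q_i(e_w-e_{w'})$. For all observations and all $\theta\in\Theta_v$,*
$$\sum_{i,t}z^v_t\,\theta^\top X_t\ \ge\ \|z^v\|^2-7d\sqrt{H\log n}\,\|z^v\|.\tag{4.3}$$

The lemma is a regret bound. It shows that one instrument is correlated with every direction in $\Theta_v$, which gives our main theorem.

**Theorem 4.1.** *Let $A$ and $\mu$ be arbitrary, and let $\hat A$ be defined by (4.1) with $\mathcal Z=\{z^1,\dots,z^n\}$. If*
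$$m\gamma\ge1600\,d^2M\log(n)\log(2mn/\delta),\tag{4.4}$$
*then, with probability at least $1-\delta$,*
$$\max_{u,v}|\hat a_{u,v}-a_{u,v}|\le100\sqrt{\frac{L}{m\gamma}}\qquad\text{and}\qquad\|\hat A-A\|_F^2\le2\cdot10^4\,\frac{sL}{m\gamma}.$$

Since $\gamma\ge\lambda$, the theorem remains true with $\lambda$ in place of $\gamma$. The only input to the estimator is $d$. One may always take $d=n$, which affects (4.4) but not the error bounds.

**Product-form initial state distribution.** For $\mu=\mu_p$ we use the $n^2$ instruments
$$z_t^{v,w}=X_{t,v}-X_{t-1,w}.\tag{4.5}$$
Their unknown combination $\sum_wa_{v,w}z_t^{v,w}$ equals $\xi_{t,v}$, which is conditionally uncorrelated with every coordinate of $X_t$ except $X_{t,v}$. Averaging (4.2) over $w$ therefore isolates coordinate $v$.

Let $N_v=\min_w\|z^{v,w}\|^2$ and $\hat r_v=114\sqrt{L/N_v}$. Both are observable.

**Theorem 4.2.** *Let $A$ be arbitrary and $\mu=\mu_p$, and let $\hat A$ be defined by (4.1) with the instruments (4.5). If $m\sigma^2\ge96L$, then, with probability at least $1-\delta$,*
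$$|\hat a_{u,v}-a_{u,v}|\le66\sqrt{\frac{L}{m\sigma^2R_v}}\le C\hat r_v\quad\text{for all }u,v.$$
*On the same event, the matrix $\hat A^\circ$ obtained by setting to zero each element with $\hat a_{u,v}\le2\hat r_v$ satisfies*
$$\|\hat A^\circ-A\|_F^2\le C\sum_{u,v}\min\Big\{a_{u,v}^2,\ \frac{L}{m\sigma^2R_v}\Big\}.$$

**Attaining the Cramér–Rao bound.** Let $\mathcal H_u$ consist of the vectors in $\mathcal H$ supported on $S_u$. The likelihood factorizes over rows. When the support is known, the Fisher information of one realization for row $u$ is the quadratic form
$$I_u(\theta)=\mathbb E\sum_{t:\,V_u(X_t)>0}\frac{(\theta^\top X_t)^2}{V_u(X_t)},\qquad\theta\in\mathcal H_u.$$
For binary $x$, either $\alpha/2\le V_u(x)\le1/4$, or $V_u(x)=0$ and $\theta^\top x=0$. Therefore
$$4\,\theta^\top\Gamma\theta\le I_u(\theta)\le\frac2\alpha\,\theta^\top\Gamma\theta.\tag{4.6}$$
Let $I_{u,v}=\min\{I_u(\theta):\theta\in\mathcal H_u,\ \theta_v=1\}$, with $\min\emptyset=\infty$. The Cramér–Rao bound for $a_{u,v}$ is $1/(mI_{u,v})$.

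We may assume $d\le1/\alpha$. We consider two cases:

- **(G)** $\mu$ is any distribution with $\gamma>0$, and $\kappa=d^2M/\gamma$.
- **(P)** $\mu=\mu_p$, and $\kappa=d/\sigma^2$.

In both cases Lemma 3.1 gives
$$\max_x\mathbb E_x[Q(\theta)]\le\kappa\,\theta^\top\Gamma\theta\quad\text{for all }u\text{ and }\theta\in\mathcal H_u.\tag{4.7}$$

Fix $\varepsilon\in(0,1/2]$. From the first $m_0=\lceil\varepsilon m\rceil$ realizations, compute $\hat A$ as in Theorem 4.1 in case (G), or as in Theorem 4.2 in case (P). Set its elements below $\alpha/2$ to zero, and call the result $\bar A$. Let
$$\omega_u(x)=\frac1{(\bar a_u^\top x)\,(\bar a_u^\top(\mathbf 1-x))},$$
with $\omega_u(x)=0$ if the denominator vanishes. Let $\tilde a_u$ minimize
$$\sum_{i>m_0}\sum_{t<\tau_i}\omega_u(X_t)(X_{t+1,u}-b^\top X_t)^2$$
over real vectors $b$ that sum to one and are supported on the support of $\bar a_u$. If that support is empty, $\tilde a_u$ is arbitrary.

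**Theorem 4.3.** *Assume that*
$$m\ge C\,\frac{\kappa\,(d+L)}{\alpha^2\varepsilon^3},\tag{4.8}$$
*and, in case (G), that $m_0$ satisfies (4.4). Then there is an event $\mathcal E$ of probability at least $1-2\delta$ such that, for all $u,v$,*
$$\mathbb E\big[(\tilde a_{u,v}-a_{u,v})^2\,\mathbb I_{\mathcal E}\big]\le\frac{1+C\varepsilon}{mI_{u,v}}.$$

Summing over $u,v$ gives the Cramér–Rao bound for the Frobenius error, with no logarithmic factor. We do not claim that conditions (4.4) and (4.8) are the weakest possible.

### 4.2 Sampling complexity lower bounds

The first lower bound shows that the rate in Theorem 4.1 cannot be improved.

**Theorem 4.4.** *Let $4\le d\le n/8$, $\lambda_0\ge1$ and $m\lambda_0\ge d^2\log n$. There are an initial distribution $\mu$ and a finite family $\mathcal A$ of irreducible, aperiodic stochastic matrices with the following properties. Each member has at most $d$ non-zero elements per row, and satisfies*
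$$\lambda\ge\lambda_0,\qquad M\le C\lambda_0\big(n+\sqrt{m\lambda_0\log n}\big).$$
*For every estimator $\hat A$,*
$$\max_{A\in\mathcal A}\mathbb P_A\Big[\|\hat A-A\|_F^2\ge c\,\frac{nd\log(n/d)}{m\lambda_0}\Big]\ge\frac12.$$

The bound on $M$ grows as $\sqrt m$, so these matrices satisfy (4.4) for all large $m$. Theorem 4.1 then gives error $O(nd\log(n)/(m\lambda_0))$ on $\mathcal A$, which matches the lower bound when $d\le n^{1-c}$.

The second lower bound applies to each matrix separately, and matches Theorem 4.3.

**Theorem 4.5.** *In case (G) or (P), let $I_{u,v}<\infty$, $0<\delta<1/4$ and $m\ge\kappa\log(1/(4\delta))/(2\alpha^2)$. There is a stochastic matrix $A'$, equal to $A$ outside row $u$ and with $|a'_{u,w}-a_{u,w}|\le a_{u,w}/2$ for all $w$, such that the following holds. Under at least one of $A$ and $A'$, any given estimator of element $(u,v)$ has squared error at least*
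$$\frac{\log(1/(4\delta))}{8mI_{u,v}}$$
*with probability at least $\delta$.*

Finally, the logarithmic sample size in Theorem 4.2 is necessary.

**Proposition 4.1.** *Let $n=3J+1$, $\mu=\mu_{1/2}$, $m\le\log_4J$ and $R>0$. For every estimator there is an irreducible, aperiodic $A$ under which, with probability at least $1/4$, some element $(u,v)$ with $R_v\ge R$ is estimated with error at least $1/5$.*

### 4.3 Discussion and comparison with the previously known bound

Take $\delta=1/n$. By Lemma 3.3, $\chi\ge1/6$, so Theorem 4.1 improves (1.2) by a factor of order at least $\chi/\alpha^2$, which is at least $\max_u|S_u|^2/6$.

Its condition is also weaker, even with $d=n$. Condition (1.3) gives $m\ge Cn^3\chi^2$, and hence $m^{3/4}\ge cC^{3/4}n^2\chi$. For large $C$ it also gives $m\ge n^3$, so that $\log(n)\log(2mn^2)=O(m^{1/4})$. As $M/\gamma\le6\chi$, condition (4.4) follows once the constant in (1.3) is large enough.

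**Lazy random walks.** Suppose $\mu=\mu_p$, and $A$ has a positive diagonal and symmetric support. For every $(u,v)$ in the support,
$$4\sigma^2R_v\le I_{u,v}\le2\sigma^2R_v/\alpha^3.$$
The first inequality follows from (4.6) and Lemma 3.2. For the second, take $\theta=e_v-e_w$, where $w=u$ if $u\neq v$, and $w$ is any other neighbor of $v$ if $u=v$. Then use (4.6), Lemma 3.1(a) and $R_v\ge2\alpha^2M_{v,w}$.

Thus, for the lazy random walk on any connected graph of bounded degree, the Cramér–Rao bound for the squared Frobenius error has order $(m\sigma^2)^{-1}\sum_v1/R_v$. For fixed $p$, Theorem 4.3 attains it with $O(\log n)$ realizations.

**Complete graph and cycle.** Let $p=1/2$. For the complete graph, take $a_{u,v}=1/(n-1)$ for $u\ne v$, with $n\ge3$. For the cycle, take $a_{u,u}=1/2$ and $a_{u,u\pm1}=1/4$.

In both cases $R_v=n$. By (3.1), adjacent nodes have meeting time $O(n)$, so $\lambda=O(n)$. Evaluating (3.3) on an interval of $\lfloor n/2\rfloor$ nodes gives $\Phi_A=O(1/n)$ and $\Phi_A=O(1/n^2)$, respectively. This gives the following orders.

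| Network | Bound (1.2), at least | $m$ in (1.3), at least | Theorem 4.2 | $m$ in Theorem 4.2 |
|---|---|---|---|---|
| Complete graph | $n^3\log^2(n)/m$ | $n^4$ | $n\log(n)/m$ | $\log n$ |
| Cycle | $n\log^2(n)/m$ | $n^6$ | $\log(n)/m$ | $\log n$ |

For the cycle, Theorem 4.3 further reduces the error to order $1/m$.

## Appendix A. Mathematical background

### A.1 Proof of Lemma 2.1

Let $\eta=\pm\sqrt{x/\rho}$. The conditional mean of $e^{\eta D_j}$ is at most $e^{\eta^2h_j}$. This follows from Hoeffding's lemma in case (i), and from $e^y\le1+y+y^2$ for $|y|\le1$ in case (ii). By iterated conditioning and Fatou's lemma,
$$\mathbb E\exp\Big(\eta\sum_jD_j-\eta^2\sum_jh_j\Big)\le1.$$
Apply Markov's inequality for each sign of $\eta$. ∎

### A.2 Proof of Lemma 2.2

For $b$-regular $F$, use $F^k\le k!\sum_{t_1\le\dots\le t_k}f_{t_1}\cdots f_{t_k}$. Conditioning successively at times $t_{k-1},\dots,t_1$ gives
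$$\mathbb E[F^k]\le k!\,b^{k-1}\mathbb E[F]\le k!\,b^k.$$
Thus $\mathbb E[e^{F/(2b)}]\le2$, which proves (a).

For $|\eta|b\le1/2$, summing the exponential series gives $\mathbb E[e^{\eta F}]\le\exp((\eta+2\eta^2b)\mathbb E[F])$. Apply this conditionally to each $F_i$, with $\eta=\pm\varepsilon/(4b)$. By Markov's inequality, with probability at least $1-2e^{-x}$,
$$\Big|\sum_i(F_i-\bar F_i)\Big|\le\frac\varepsilon2\sum_i\bar F_i+\frac{4bx}\varepsilon\le\varepsilon\sum_i\bar F_i.\qquad∎$$

### A.3 KL divergence bounds

For Bernoulli distributions, $\mathrm{KL}(q\|q')\le(q-q')^2/(q'(1-q'))$. The Bretagnolle–Huber inequality states that $P[E]+P'[E^c]\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $E$ (Tsybakov, 2009, Chapter 2).

We also use a form of Fano's inequality. Let an index $w$ be uniform on a finite set, let the data have law $P_w$, and let $\bar P$ be any law. Suppose that each fixed guess is successful for at most a fraction $p_0$ of the indices. Then every estimator succeeds with probability at most
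$$\frac{\max_w\mathrm{KL}(P_w\|\bar P)+\log2}{\log(1/p_0)}.\tag{A.1}$$
To see this, apply data processing to the success indicator, comparing the joint law with the law under which the data are drawn from $\bar P$ independently of $w$.

### A.4 Passing to irreducible matrices

Our lower bounds are first proved for matrices $B$ with a node $o$ that has $b_{o,o}=1$ and is reachable from every node. Let $\Pi$ be the permutation matrix of an $n$-cycle. For $0<\eta<1$, the matrix $B_\eta=(1-\eta)B+\eta\Pi$ is irreducible and aperiodic, and has at most one more non-zero element per row than $B$.

Under $B$, the voter chain reaches consensus, and two walks meet, almost surely from every state. The fundamental matrices of these finite absorbing chains are continuous in their transition probabilities. So $\Gamma$, $M$ and $R_v$ converge to their values under $B$ as $\eta\to0$. The law of the observations converges pointwise on a countable set, and hence in total variation. A lower bound for a finite family of such matrices therefore transfers to irreducible, aperiodic matrices, with an arbitrarily small loss in the constants.

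## Appendix B. Proofs of the upper bounds

### B.1 Proof of Lemma 4.1

We use the potential argument of Cesa-Bianchi and Lugosi (2006, Corollary 2.1). For $y\in\mathbb R^{\mathcal K_v}$, let $\Psi(y)=\|y_+\|_q^2$, and note that $q\ge3$. The function $\Psi$ is continuously differentiable, and is twice differentiable where $y_+\ne0$. There, dropping a non-positive term and using Hölder's inequality,
$$r^\top\nabla^2\Psi(y)\,r\le2(q-1)\|y_+\|_q^{2-q}\sum_k(y_k)_+^{q-2}r_k^2\le2(q-1)\|r\|_q^2.$$
Since $\Psi$ vanishes on the convex set $\{y_+=0\}$, it follows that, for all $y$ and $r$,
$$\Psi(y+r)\le\Psi(y)+\nabla\Psi(y)^\top r+(q-1)\|r\|_q^2.$$

Let $r_i=P_i-P_{i-1}$. The function $r_i(k)$ is linear in $\theta_i-k$, so its average under the weights defining $\theta_i$ is zero. The gradient $\nabla\Psi(P_{i-1})$ is a multiple of these weights, so $\nabla\Psi(P_{i-1})^\top r_i=0$. As $|\mathcal K_v|^{2/q}\le e$, we obtain
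$$\max_kP_m(k)_+^2\le4e\log(n)\sum_i\|r_i\|_\infty^2.$$
By the Cauchy–Schwarz inequality, Lemma 3.1(b) and $\|\theta_i-k\|_1\le4d$,
$$r_i(k)^2\le Q_i(\theta_i)\,Q_i(\theta_i-k)\le4d^2H\,Q_i(\theta_i).$$
Now $\sum_iQ_i(\theta_i)=\|z^v\|^2$ and $16e<49$, so $P_m(k)\le7d\sqrt{H\log n}\,\|z^v\|$. This is (4.3) for $\theta=k$. It extends to $\Theta_v$ by linearity. ∎

### B.2 Proof of Theorem 4.1

Let $x=3L$. Let $\theta^v$ minimize $\theta^\top\Gamma\theta$ over $\Theta_v$, and let $\rho_v$ be $m$ times the minimum. Then $\rho_v\ge m\gamma$.

By Lemmas 2.2(a) and 3.1(a), and a union bound over at most $mn^2$ variables,
$$H\le4M\log(2mn/\delta)\tag{B.1}$$
with probability at least $1-\delta/2$.

For $\theta\in\Theta_v$, the functional $Q(\theta)$ is $d^2M$-regular by Lemma 3.1(b). Condition (4.4) implies $m\gamma\ge32d^2Mx$. Since $\theta_i$ is determined by earlier realizations, Lemma 2.2(b) with $\varepsilon=1/2$ applies to both $Q_i(\theta_i)$ and $Q_i(\theta^v)$. Together with Lemma 2.1(i), it gives
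$$\|z^v\|^2\ge\frac{\rho_v}2,\qquad\sum_iQ_i(\theta^v)\le\frac{3\rho_v}2,\qquad\Big|\sum_{i,t}z_t^v\xi_{t+1,u}\Big|\le\sqrt{\frac x{\rho_v}}\,(\rho_v+\|z^v\|^2)\tag{B.2}$$
for all $u,v$, except with probability at most $2(2n+n^2)e^{-x}\le\delta/2$. Assume (B.1) and (B.2) from now on.

By (4.4), $7d\sqrt{H\log n}\le\|z^v\|/2$. Lemma 4.1 then yields
$$\sum_{i,t}z_t^v\,\theta^\top X_t\ge\tfrac12\|z^v\|^2\quad\text{for all }\theta\in\Theta_v.\tag{B.3}$$
Taking $\theta=\theta^v$ and using the Cauchy–Schwarz inequality gives $\|z^v\|^2\le4\sum_iQ_i(\theta^v)\le6\rho_v$. The last inequality in (B.2) is therefore bounded by $7\sqrt{x\rho_v}\le10\sqrt x\,\|z^v\|$. Hence $\mathcal L_u(a_u)\le10\sqrt x$ for all $u$.

Fix $u$ with $\Delta_u\ne0$, and choose $v$ with $|\Delta_{u,v}|=\|\Delta_u\|_\infty$. The coordinates of $\Delta_u$ sum to zero and can be negative only on $S_u$. Thus
$$\|\Delta_u\|_1\le2|S_u|\,\|\Delta_u\|_\infty,\tag{B.4}$$
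and so $\Delta_u/\Delta_{u,v}\in\Theta_v$. Combining (B.3) with (4.2) gives $\frac12|\Delta_{u,v}|\,\|z^v\|^2\le20\sqrt x\,\|z^v\|$. It follows that
$$\|\Delta_u\|_\infty\le40\sqrt{\frac{2x}{m\gamma}}\le100\sqrt{\frac L{m\gamma}}.$$
By (B.4), $\|\Delta_u\|_2^2\le2|S_u|\,\|\Delta_u\|_\infty^2$. Summing over $u$ completes the proof. ∎

### B.3 Proof of Theorem 4.2

Let $x=3L$ and $\rho_v=m\sigma^2R_v$. By assumption, $m\sigma^2\ge32x$. For $t\ge1$,
$$\mathbb E[(z_t^{v,w})^2\mid\mathcal F_{t-1}]=\sum_{w'}a_{v,w'}(X_{t-1,w'}-X_{t-1,w})^2.$$
By Lemma 3.1(a), the functional $\sum_t(z_t^{v,w})^2$ of one realization has mean
$$\nu_{v,w}=\sigma^2\Big(1+2\sum_{w'}a_{v,w'}M_{w',w}\Big),$$
and it is $(\nu_{v,w}/\sigma^2)$-regular. Moreover,
$$\nu_{v,w}\ge\sigma^2R_v,\qquad\sum_wa_{v,w}\nu_{v,w}\le2\sigma^2R_v.\tag{B.5}$$
The first inequality follows from Lemma 3.2, since $z_t^{v,w}$ has conditional variance $V_v(X_{t-1})$. The second follows from (3.1).

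Define
$$\bar W_v=\sum_{i,t}V_v(X_{t-1}),\qquad D_{v,w}=\sum_{i,t}\big(\xi_{t,v}X_{t,w}-\mathbb I_{\{w=v\}}V_v(X_{t-1})\big).$$
For $w\ne v$, the summands of $D_{v,w}$ are martingale differences by conditional independence. For $w=v$, they equal $(1-a_v^\top X_{t-1})\xi_{t,v}$. In both cases they are bounded by $|\xi_{t,v}|$, so their conditional variance is at most $V_v(X_{t-1})$.

Apply Lemma 2.2(b) with $\varepsilon=1/2$, Lemma 2.1(i) with $\rho=m\nu_{v,w}$, and Lemma 2.1(ii) with $\rho=\rho_v$. Except with probability at most $8n^3e^{-x}\le\delta$, the following hold for all $u,v,w$:
$$\tfrac12m\nu_{v,w}\le\|z^{v,w}\|^2\le\tfrac32m\nu_{v,w},\qquad\tfrac12\rho_v\le\bar W_v\le\tfrac32\rho_v,$$
$$\Big|\sum_{i,t}z_t^{v,w}\xi_{t+1,u}\Big|\le\tfrac52\sqrt{x\,m\nu_{v,w}},\qquad|D_{v,w}|\le\tfrac52\sqrt{x\rho_v}.$$
In particular, $\mathcal L_u(a_u)\le4\sqrt x$. Average (4.2) with weights $a_{v,w}$, and use Jensen's inequality and (B.5). This gives
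$$\Big|\sum_{i,t}\xi_{t,v}\,\Delta_u^\top X_t\Big|\le8\sqrt x\sum_wa_{v,w}\|z^{v,w}\|\le8\sqrt{3x\rho_v}\le14\sqrt{x\rho_v}.$$
The sum on the left equals $\bar W_v\Delta_{u,v}+\sum_wD_{v,w}\Delta_{u,w}$, and $\|\Delta_u\|_1\le2$. Hence $\frac12\rho_v|\Delta_{u,v}|\le19\sqrt{x\rho_v}$, that is,
$$|\Delta_{u,v}|\le38\sqrt{3L/\rho_v}\le66\sqrt{L/\rho_v}.$$

By (B.5), $\rho_v/2\le N_v\le3\rho_v$. Consequently,
$$|\Delta_{u,v}|\le38\sqrt{3L/\rho_v}\le\hat r_v\le C\sqrt{L/\rho_v}.$$
If an element is set to zero, its error is $a_{u,v}\le3\hat r_v$. If it is kept, its error is at most $\hat r_v<a_{u,v}$. In either case the error is at most $\min\{a_{u,v},3\hat r_v\}$, which proves the Frobenius bound. ∎

### B.4 Proof of Theorem 4.3

We have $\kappa\ge1/\gamma$ in case (G), and $\kappa\ge1/\sigma^2$ and $R_v\ge1$ in case (P). By (4.8) and Theorem 4.1 or 4.2, with probability at least $1-\delta$, every element of $\hat A$ has error at most $\varepsilon\alpha/2$.

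Condition on the first $m_0$ realizations, and assume this event holds. Then $\bar A$ has the same support as $A$, and its non-zero elements have relative error at most $\varepsilon/2$. Therefore
$$1-\varepsilon\le\omega_u(x)V_u(x)\le1+2\varepsilon\quad\text{whenever }V_u(x)>0.\tag{B.6}$$
Let $m_1=m-m_0$. By (4.8), $m_1\ge(1-3\varepsilon/2)m\ge m/4$.

Rows with $|S_u|=1$ are recovered exactly, so fix a row with $|S_u|\ge2$. Give $\mathcal H_u$ the inner product
$$\langle\theta,\theta'\rangle=\mathbb E\sum_t\omega_u(X_t)(\theta^\top X_t)(\theta'^\top X_t),$$
with norm $|\cdot|$. It is positive definite because $\gamma>0$ in both cases. Define a self-adjoint operator $G$ on $\mathcal H_u$ and a vector $U\in\mathcal H_u$ by
$$\langle\theta,G\theta\rangle=\frac1{m_1}\sum_{i>m_0,\,t}\omega_u(X_t)(\theta^\top X_t)^2,\qquad\langle\theta,U\rangle=\frac1{m_1}\sum_{i>m_0,\,t}\omega_u(X_t)(\theta^\top X_t)\,\xi_{t+1,u}.$$
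The normal equations are $G(\tilde a_u-a_u)=U$. Orthogonality of martingale differences and (B.6) give
$$\mathbb E\langle\theta,U\rangle^2\le\frac{(1+2\varepsilon)|\theta|^2}{m_1},\qquad\mathbb E|U|^2\le\frac{(1+2\varepsilon)d}{m_1}.\tag{B.7}$$

Let $|\theta|=1$. Wherever $\theta^\top x\ne0$, (B.6) gives $2\le\omega_u(x)\le4/\alpha$. So $\theta^\top\Gamma\theta\le1/2$, and by (4.7) the functional $\sum_t\omega_u(X_t)(\theta^\top X_t)^2$ is $(2\kappa/\alpha)$-regular, with mean one.

Apply Lemma 2.2(b), with relative accuracy $\varepsilon/(2\sqrt d)$ and $x=d\log9+L$, to a $1/4$-net of the unit sphere with at most $9^d$ points. The lemma requires $m_1\ge64\kappa dx/(\alpha\varepsilon^2)$, which follows from (4.8) and $d\le1/\alpha$. The norm of a self-adjoint operator is at most twice the largest absolute value of its quadratic form on such a net. Hence, with probability at least $1-\delta$, $\|G-\mathrm{Id}\|\le\varepsilon/\sqrt d$ for all rows. Let $\mathcal E$ be the intersection of this event with the event for $\hat A$.

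On $\mathcal E$, $\|G^{-1}-\mathrm{Id}\|\le2\varepsilon/\sqrt d$. Let $y\in\mathcal H_u$ satisfy $\langle y,\theta\rangle=\theta_v$ for all $\theta\in\mathcal H_u$. By (B.6), $|y|^2\le1/((1-\varepsilon)I_{u,v})$. On $\mathcal E$,
$$|\tilde a_{u,v}-a_{u,v}|\le|\langle y,U\rangle|+\frac{2\varepsilon}{\sqrt d}\,|y|\,|U|.$$
Minkowski's inequality and (B.7) give
$$\mathbb E\big[(\tilde a_{u,v}-a_{u,v})^2\,\mathbb I_{\mathcal E}\big]\le\frac{(1+2\varepsilon)^3}{(1-\varepsilon)\,m_1I_{u,v}}\le\frac{1+C\varepsilon}{mI_{u,v}}.$$
Averaging over the first $m_0$ realizations completes the proof. ∎

## Appendix C. Proofs of the lower bounds

### C.1 Proof of Theorem 4.4

**Construction.** Let $k=d-3$ and $g=\lfloor(n/2-2)/k\rfloor$. Then $g\ge\lfloor n/(2d)\rfloor\ge\max\{4,\sqrt{n/d}\}$. The nodes are a leader $o$, an anchor $o'$, $k$ groups of $g$ sources, and $r\ge n/2$ targets. Let $J=rk$, so that $J\ge nd/8\ge16$.

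For an integer $T\ge2\lambda_0$ chosen below, set
$$T'=T\big(1024\,n+\sqrt{mT\log g}\big),\qquad h=\frac1{100}\sqrt{\frac{\log g}{mT}}.$$
The assumption on $m$ gives $kh\le1/3$. For each target $u$ and group $j$, choose a source $w_{u,j}$ in that group. Define a matrix $B$ with rows
$$b_o=e_o,\qquad b_{o'}=\Big(1-\frac1{T'}\Big)e_{o'}+\frac1{T'}e_o,\qquad b_w=\Big(1-\frac1T\Big)e_w+\frac1Te_o\quad(w\text{ a source}),$$
$$b_u=\tfrac13e_{o'}+\big(\tfrac23-kh\big)e_o+h\sum_{j=1}^ke_{w_{u,j}}\quad(u\text{ a target}).$$
This gives $g^J$ matrices, each with at most $d-1$ non-zero elements per row. Every walk reaches $o$ in expected time at most $1+T'$, so $M\le2+2T'$.

Let $\mu$ be uniform on $\{e_o,\mathbf 1-e_o\}$, and let $Y_{t,v}$ indicate that node $v$ disagrees with the leader at time $t$. Then $Y$ is the voter process started at $\mathbf 1-e_o$, and it is independent of the leader's state. The anchor and the sources evolve independently of each other. A source has $\mathbb P[Y_{t,w}=1]=\rho_t:=(1-1/T)^t$. The anchor has $Y_{t,o'}=1$ exactly for $t<\zeta$, where $\zeta\le\tau$ is geometric with mean $T'$.

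**The smallest eigenvalue.** Fix $\theta\in\mathbb R^n$, and let $\theta_S$ and $\theta_U$ be its parts on the sources and on the targets. Put
$$D^2=\theta^\top\Gamma\theta/T,\qquad N^2=\|\theta_S\|_2^2+(\mathbf 1^\top\theta_S)^2.$$
Averaging over the leader's state gives
$$TD^2=\tfrac12\,\mathbb E\sum_{t<\tau}\big[(\theta^\top Y_t)^2+(\mathbf 1^\top\theta-\theta^\top Y_t)^2\big].$$
Thus $\mathbb E\sum_t(\theta^\top Y_t)^2\le2TD^2$. Also $TD^2\ge T'(\mathbf 1^\top\theta)^2/4$, so $|\mathbf 1^\top\theta|\le D$.

For $t<\zeta$, each target coordinate of $Y_{t+1}$ has conditional variance at least $2/9$. Hence $\frac29T'\|\theta_U\|_2^2\le2TD^2$, which gives $\|\theta_U\|_1\le D$.

For $t<\zeta$, we have $\theta_{o'}=\theta^\top Y_t-\theta_U^\top Y_t-\theta_S^\top Y_t$. Minkowski's inequality for the seminorm $(\mathbb E\sum_{t<\zeta}f_t^2)^{1/2}$, together with $\sum_t\rho_t=T$, gives
$$|\theta_{o'}|\le\sqrt{2T/T'}\,D+\|\theta_U\|_1+\sqrt{T/T'}\,\|\theta_S\|_1\le2D+N/32.$$

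For $T\le t<2T$, we have $1/16\le\rho_t\le1/2$, so
$$\mathbb E(\theta_S^\top Y_t)^2=\rho_t(1-\rho_t)\|\theta_S\|_2^2+\rho_t^2(\mathbf 1^\top\theta_S)^2\ge N^2/256.$$
Minkowski's inequality over these $T$ times gives
$$N/16\le\sqrt2\,D+|\theta_{o'}|+\|\theta_U\|_1\le5D+N/32.$$
So $N$, $|\theta_{o'}|$, $\|\theta_U\|_1$ and $|\mathbf 1^\top\theta|$ are all $O(D)$, and hence so is $|\theta_o|$. Therefore $\lambda\ge T/C_1$ for an absolute constant $C_1\ge1$. Take $T=\lceil2C_1\lambda_0\rceil$, so that $\lambda\ge2\lambda_0$.

**The divergence.** Let $\bar B$ be the average of the $g^J$ matrices. For a target $u$, let $q=b_u^\top Y_t$ and $\bar q=\bar b_u^\top Y_t$. Expectations below are under $B$.

If $Y_{t,o'}=1$, then $\bar q\in[1/3,2/3]$, so $\mathrm{KL}(q\|\bar q)\le\frac92(q-\bar q)^2$. The difference $q-\bar q$ is a sum of independent centered terms, one for each group, and its second moment is at most $kh^2\rho_t$.

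If $Y_{t,o'}=0$, then $q\le g\bar q$ and $\bar q\le1/3$, so $\mathrm{KL}(q\|\bar q)\le q\log g+\frac32\bar q$. This event has probability at most $t/T'$. Given the event, both $q$ and $\bar q$ have mean $kh\rho_t$.

Use the chain rule, $\sum_t\rho_t=T$ and $\sum_tt\rho_t\le T^2$. The laws of the $m$ realizations satisfy
$$\mathrm{KL}(P_B\|P_{\bar B})\le mr\Big(\frac92kh^2T+3kh\log(g)\frac{T^2}{T'}\Big)\le\Big(\frac{4.5}{10^4}+\frac3{100}\Big)J\log g\le\frac{J\log g}{32}.$$

**The estimation error.** Given $\hat A$, guess $w_{u,j}$ by maximizing $\hat a_{u,w}$ over group $j$. Each wrong guess contributes at least $h^2/2$ to $\|\hat A-B\|_F^2$.

Declare success if at least $3J/4$ guesses are correct. A fixed list of guesses succeeds for at most a fraction $2^Jg^{-3J/4}\le g^{-J/4}$ of the matrices. By (A.1), the average success probability is at most $1/8+2/J\le1/4$. Thus, for some $B$, with probability at least $3/4$,
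$$\|\hat A-B\|_F^2\ge\frac{Jh^2}8\ge c\,\frac{nd\log(n/d)}{m\lambda_0}.$$
The perturbation in Section A.4 completes the proof. ∎

### C.2 Proof of Theorem 4.5

Let $\theta\in\mathcal H_u$ attain $I_{u,v}$. Put $\ell=\log(1/(4\delta))$ and $h^2=\ell/(2mI_{u,v})$, and let $a_u'=a_u+h\theta$. By (4.7) and (4.6),
$$\theta_w^2\le\mathbb E_{e_w}[Q(\theta)]\le\kappa I_{u,v}/4.$$
The assumption on $m$ therefore gives $|h\theta_w|\le\alpha/2$, so $A'$ has the stated form.

For binary $x$, let $q=a_u^\top x$ and $q'=a_u'^\top x$. Then $q'\ge q/2$ and $1-q'\ge(1-q)/2$. In addition, either $q'\ge q$ or $1-q'\ge1-q$. Hence $q'(1-q')\ge V_u(x)/2$, and $q'=q$ when $V_u(x)=0$. The chain rule gives
$$\mathrm{KL}(P_A\|P_{A'})\le2mh^2I_{u,v}=\ell.$$
Apply the Bretagnolle–Huber inequality to the event $\{|\hat a_{u,v}-a_{u,v}|\ge h/2\}$. Since $a'_{u,v}-a_{u,v}=h$, the probabilities of an error of at least $h/2$ under $A$ and under $A'$ sum to at least $\frac12e^{-\ell}=2\delta$. ∎

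### C.3 Proof of Proposition 4.1

Take a leader $o$ with row $e_o$. For $j=1,\dots,J$, take nodes $w_j$, $v_j$ and $u_j$ with respective rows
$$(1-1/T)e_{w_j}+e_o/T,\qquad(e_{w_j}+e_o)/2,\qquad\beta_je_{v_j}+(1-\beta_j)e_o.$$
Let the $\beta_j$ be independent and uniform on $\{1/4,3/4\}$. Then $R_{v_j}=1+T/2$, which exceeds $R$ for large $T$.

With probability $4^{-m}\ge1/J$, independently over $j$, both $w_j$ and $v_j$ start in the leader's state in every realization. So some such $j$ exists with probability at least $1-1/e$.

For the first such $j$, nodes $v_j$ and $o$ agree at all times. The likelihood then does not depend on $\beta_j$, and its posterior is uniform. Any estimate of element $(u_j,v_j)$ has error at least $1/4$ with conditional probability at least $1/2$. Since $(1-1/e)/2>1/4$, the claim follows from Section A.4. ∎

## References

- B. Allen, G. Lippner, Y.-T. Chen, B. Fotouhi, N. Momeni, S.-T. Yau and M. A. Nowak (2017). Evolutionary dynamics on any population structure. *Nature* 544.
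- E. Candès and T. Tao (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Annals of Statistics* 35.
- N. Cesa-Bianchi and G. Lugosi (2006). *Prediction, Learning, and Games*. Cambridge University Press.
- Y. Deshpande, A. Javanmard and M. Mehrabi (2019). Online debiasing for adaptively collected high-dimensional data with applications to time series analysis. arXiv:1911.01040.
- H. Du, S. Ha and O. Solé-Pi (2025). Sharp threshold for network recovery from voter model dynamics. arXiv:2504.04748.
- E. Gautier and A. B. Tsybakov (2011). High-dimensional instrumental variables regression and confidence sets. Early versions of arXiv:1105.2454; see also arXiv:1812.11330.
- R. A. Holley and T. M. Liggett (1975). Ergodic theorems for weakly interacting infinite systems and the voter model. *Annals of Probability* 3.
- A. Javanmard and A. Montanari (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research* 15.
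- T. M. Liggett (1985). *Interacting Particle Systems*. Springer.
- P. Pandit, M. Sahraee-Ardakan, A. A. Amini, S. Rangan and A. K. Fletcher (2019). High-dimensional Bernoulli autoregressive process with long-range dependence. arXiv:1903.09631.
- J. Pouget-Abadie and T. Horel (2015). Inferring graphs from cascades: a sparse recovery framework. *ICML*.
- E. Shekhtman, Y. Zhou, I. Ziemann, N. Matni and S. Tu (2025). Nearly instance-optimal parameter recovery from many trajectories via Hellinger localization. arXiv:2510.06434.
- A. B. Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.
- S. Tu, R. Frostig and M. Soltanolkotabi (2024). Learning from many trajectories. *Journal of Machine Learning Research* 25.
- M. Vojnovic and K. Zhou (2022). Dynamics and inference for voter model processes. arXiv:2211.13628.
- C.-H. Zhang and S. S. Zhang (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society B* 76.
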